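\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AEOD}{\mathrm{AEOD}}

\title{Fair Machine Unlearning Revisited:\\
A Short Proof of a Corrected Removal Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on personal data may be required both to treat groups fairly
and to forget individuals on request. Oesterling, Ma, Calmon, and Lakkaraju
address the two requirements with one Newton step on a randomly perturbed fair
objective. Their main theorem bounds the gradient left after this step and
concludes that unlearning is statistically indistinguishable from retraining.
We show that the theorem cannot be proved as stated: both conclusions fail for
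one-dimensional logistic regression. We then give a short, self-contained proof
of a corrected theorem for the same algorithm and the same losses. The gradient
bound follows from the fact that deleting a few terms barely moves an average.
Indistinguishability holds with the published noise level and the published
$\delta$, provided that $\epsilon\le1$ and the Newton step is short, as it is
for large datasets with groups of comparable size.
\end{abstract}

\section{INTRODUCTION}

Data protection law allows people to withdraw their records from deployed
models. \emph{Machine unlearning} aims to honor such requests at a fraction of
the cost of retraining. Whether a record has been forgotten is hard to test, so
the assurance offered to its owner usually rests on a theorem.

Fairness penalties appear to complicate such theorems, because they compare
samples with one another. \citet{oesterling} handle a pairwise penalty by
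expanding it over quadruples of samples. Their proof counts the quadruples
affected by a deletion and solves the stationarity equation for the trained
parameter. It then passes the resulting gradient bound to a theorem of
\citet{guo}. We know of no other proof of their result.

The expansion is unnecessary. The penalty sees the data only through one
average vector, and the elementary estimate that controls the average loss
controls this vector too. The shorter calculation gives a different bound from
the published one, and the published one turns out to be false. \textbf{We
therefore prove a corrected theorem, not the published statement.} Our
contributions are as follows:
\begin{itemize}
\item We prove the corrected gradient bound, for any number of deletions and
with no added hypothesis, using only averaging and Taylor's formula.
\item We prove indistinguishability directly, with the published constants,
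under two added hypotheses. This replaces the imported theorem, which is itself
false as stated.
\item We give counterexamples showing that the gradient bound has to change and
that neither added hypothesis can simply be dropped.
\item We recover the accompanying fairness guarantee from a one-paragraph
geometric argument.
\end{itemize}

\section{RELATED WORK}

\paragraph{Unlearning.}
Removal by a Newton step on a perturbed objective is due to \citet{guo}. We use
two of their ideas: the remaining gradient is a Taylor remainder, and an
approximate minimizer is an exact minimizer for shifted noise. Other work adds
noise to the output of the Newton step \citep{sekhari,regehr}. The ordinary
Gaussian mechanism then applies, but the algorithm is a different one.

\paragraph{Fairness.}
The penalty studied here comes from \citet{berk} and serves as a convex
surrogate for equalized odds \citep{hardt}. Its combination with Newton
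removal, and thus the algorithm we analyze, is due to \citet{oesterling}.

\paragraph{Intersections.}
Our treatment of the noise draws on differential privacy. Objective
perturbation is classically analyzed by a change of variables
\citep{chaudhuri,kifer}. \citet{redberg} point out that earlier privacy proofs
overlooked the dependence of the shift on the noise, and the same dependence
causes trouble here. Closest in method are \citet{watkins}, who certify the
privacy of gradient descent on a perturbed objective by changing variables on
two nested balls. Their result compares one algorithm on neighboring datasets,
whereas ours compares unlearning with retraining. Our tail argument is that of
the classical Gaussian mechanism \citep{dwork}, whose calibration is known to
fail for large $\epsilon$ \citep{balle}.

\section{PRELIMINARIES}

The dataset $D$ has $n$ samples $(x_i,y_i)\in\R^d\times\{0,1\}$ with
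$\|x_i\|\le1$, divided into groups $G_a,G_b$ of sizes $n_a,n_b$. A request
removes $m_a<n_a$ samples from $G_a$ and $m_b<n_b$ from $G_b$, leaving $D'$.
Put
\[
m=m_a+m_b,\qquad n'=n-m,\qquad \tau=\frac{m_a}{n_a}+\frac{m_b}{n_b}.
\]
Vectors carry the Euclidean norm and matrices the operator norm. Throughout,
the loss $\ell_i(\theta)$ of each sample is convex, satisfies
$\|\nabla\ell_i\|\le g$, and has a $\psi$-Lipschitz Hessian. These are the
assumptions of \citet{oesterling}. For the logistic loss one may take $g=1$ and
$\psi=1/4$.

\paragraph{Unlearning.}
The unlearned and retrained models are compared in the following sense.

\begin{definition}[Statistical indistinguishability; \citealp{guo}]
Random vectors $U$ and $V$ are \emph{$(\epsilon,\delta)$-indistinguishable} if
every Borel set $T$ satisfies
\[
\Pr(U\in T)\le e^\epsilon\Pr(V\in T)+\delta
\quad\text{and}\quad
\Pr(V\in T)\le e^\epsilon\Pr(U\in T)+\delta .
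\]
\end{definition}
Applying one measurable map to both vectors preserves this property.

\paragraph{Fairness.}
For a test point $X$ with label $Y$ and group $S$, let
$p_{j,y}(\theta)=\Pr(\langle\theta,X\rangle>0\mid S=j,Y=y)$. The absolute
equalized odds difference is
$\AEOD(\theta)=\frac12\sum_{y\in\{0,1\}}|p_{a,y}(\theta)-p_{b,y}(\theta)|$.

\section{FAIR UNLEARNING}

\subsection{A Convex Fair Loss Function}

The fairness penalty is $\langle v_D,\theta\rangle^2$, where
\[
v_D=\frac1{n_an_b}\sum_{i\in G_a}\sum_{j\in G_b}z_{ij},
\qquad z_{ij}=\mathbf 1[y_i=y_j]\,(x_i-x_j).
\]
Given $\lambda>0$ and $\gamma\ge0$, the objective is
\[
F_D(\theta)=\sum_{i\in D}\ell_i(\theta)
+|D|\Big(\frac\lambda2\|\theta\|^2+\gamma\langle v_D,\theta\rangle^2\Big).
\]
This is $|D|$ times the averaged loss of \citet{oesterling}. It is the scale on
which their proof operates and their update is a Newton step. The function
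$F_D$ is $|D|\lambda$-strongly convex, and its Hessian is $|D|\psi$-Lipschitz.

\subsection{The Fair Unlearning Algorithm}

\paragraph{Noisy Loss Perturbation.}
Training draws $\bb\sim N(0,\sigma^2I_d)$ and returns the minimizer $A_D(\bb)$
of $F_D(\theta)+\langle\bb,\theta\rangle$. This is the unique solution of
$\nabla F_D(\theta)=-\bb$. By strong convexity, $A_D$ is a
$1/(|D|\lambda)$-Lipschitz homeomorphism of $\R^d$. Retraining returns
$A_{D'}(\bb)$.

\paragraph{Efficient Model Update.}
From $\theta^*=A_D(\bb)$, the algorithm computes
\[
\Delta=\nabla F_D(\theta^*)-\nabla F_{D'}(\theta^*),\qquad
H=\nabla^2F_{D'}(\theta^*),\qquad s=H^{-1}\Delta,
\]
and returns $\theta^-=\theta^*+s$. Expanding $\Delta$ gives the formula of
\citet{oesterling}. As in \citet{guo}, the \emph{residual} is the gradient of
the perturbed objective,
\[
r=\nabla F_{D'}(\theta^-)+\bb .
\]
All of these quantities are functions of $\bb$. Since
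$\nabla F_D(\theta^*)=-\bb$, they satisfy the Newton equation
\begin{equation}\label{eq:newton}
\nabla F_{D'}(\theta^*)+\bb+Hs=0 .
\end{equation}

\subsection{Theoretical Guarantees}

\paragraph{Theoretical Guarantee on Statistical Indistinguishability.}
For one deletion from $G_a$, Theorem~1 of \citet{oesterling} makes two claims.
The first is that
\begin{equation}\label{eq:published}
\|r\|\le\frac{\psi}{\lambda^2n'}
\Big(2g+\frac{8n'}{n_a^2}\|\theta^*\|\Big)^2 .
\end{equation}
The second is that, if $\|r\|\le\epsilon'$ and $\sigma=k\epsilon'/\epsilon$,
then unlearning and retraining are
$(\epsilon,1.5e^{-k^2/2})$-indistinguishable. Section~\ref{sec:counter} refutes
both. The corrected statement is the following.

\begin{theorem}[$(\epsilon,\delta)$-unlearning]\label{thm:main}
Let $B=2mg+\frac mn\|\bb\|+16\gamma n'\tau\|\theta^*\|$.
\begin{enumerate}
\item[(i)] For every $\bb\in\R^d$,
\[
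\|s\|\le\frac{B}{\lambda n'}
\qquad\text{and}\qquad
\|r\|\le\frac{\psi B^2}{2\lambda^2n'} .
\]
\item[(ii)] Let $0<\epsilon\le1$ and $k,\epsilon'>0$, with
$\|r(0)\|\le\epsilon'$. Put $\sigma=k\epsilon'/\epsilon$ and $K=\sqrt d+2k$,
and suppose that
\begin{equation}\label{eq:short}
\frac\psi\lambda\|s(\bb)\|\le\frac{\epsilon}{60k^2K^2}
\qquad\text{whenever }\|\bb\|\le2K\sigma .
\end{equation}
Then $\theta^-(\bb)$ and $A_{D'}(\bb)$, for $\bb\sim N(0,\sigma^2I_d)$, are
$(\epsilon,\delta)$-indistinguishable with $\delta=1.5e^{-k^2/2}$.
\end{enumerate}
\end{theorem}

The hypotheses of (ii) can be checked from (i) before training, because strong
convexity gives
\[
n\lambda\|\theta^*\|\le\|\nabla F_D(\theta^*)-\nabla F_D(0)\|\le\|\bb\|+ng .
\]
Suppose that $n$ grows, each group holds at least a fixed fraction of the data,
and all other parameters stay fixed. Then we may take $\epsilon'=O(1/n)$, which
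is the published rate. The left side of \eqref{eq:short} is also $O(1/n)$, so
the condition holds for all large $n$, uniformly over such datasets and
requests. Note that (ii) asks for the bound $\epsilon'$ only at $\bb=0$.

Part (i) also gives a range in which the published inequality is true. For one
deletion from $G_a$, it implies \eqref{eq:published} whenever the last two
terms of $B$ total at most $0.8g$, since $2.8^2/2<4$. At $\bb=0$, this is so
whenever $\gamma\le\lambda n_a/(20n)$.

\paragraph{Theoretical Guarantee on Fairness.}
A small residual also keeps the disparity close to that of retraining.

\begin{theorem}[Change in AEOD]\label{thm:fair}
Suppose that the law of $X$ given $(S,Y)$ is at most $c\ge1$ times the uniform
law on the unit ball. Fix $\bb$, assume $\theta'=A_{D'}(\bb)\ne0$, and put
$\kappa=\|r\|/(\lambda n')$. Then $\|\theta^--\theta'\|\le\kappa$ and
\[
\AEOD(\theta^-)\le\AEOD(\theta')+c\min\{1,\kappa/\|\theta'\|\}.
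\]
\end{theorem}

In the regime above, $\kappa=O(1/n^2)$ for bounded $\bb$. The error term in
Theorem~2 of \citet{oesterling} is $c$ times the fraction of the unit ball in a
central slab of half-width $\mu=O(\sqrt\kappa)$. That fraction is at least
$\mu$, so our bound implies theirs with
$\mu=\min\{1,\sqrt{\kappa/\|\theta'\|}\}$. Both theorems are proved in the
Appendix.

\section{COUNTEREXAMPLES}\label{sec:counter}

\subsection{Setup}

We take $d=1$, the logistic loss, $g=1$, and $\psi=1/4$. Every label is $1$,
every feature is $0$ or $1$, and one sample is deleted from $G_a$. A sample
with $x=0$ has constant loss, and a sample with $x=1$ has loss
$\phi(\theta)=\log(1+e^{-\theta})$. Recall that
$\phi'(\theta)=-1/(1+e^\theta)$, that $\phi''(0)=1/4$, and that $\phi'''<0$ on
$(0,\infty)$.

\subsection{Results on the Gradient Bound}

The derivation of \eqref{eq:published} drops a factor $\gamma$ while bounding
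$\Delta$. It also counts $n_b^2$ affected quadruples, whereas there are
$(2n_a-1)n_b^2$. The next two examples show that both slips matter. We compute
at $\bb=0$, where the perturbed and unperturbed gradients agree. By continuity
the violations persist near $0$, and so occur with positive probability.

\paragraph{A Large Fairness Weight.}
Let $n_a=n_b=500$ and $\lambda=1/4$. The deleted sample has $x=0$, and all
others have $x=1$. Then $v_D=-1/n_a$ and $v_{D'}=0$, so
\begin{equation}\label{eq:example}
F_{D'}(\theta)=n'\big(\phi(\theta)+\theta^2/8\big),\qquad
\Delta=\alpha\theta^*,\qquad \alpha=\frac14+\frac{2\gamma n}{n_a^2}.
\end{equation}
Stationarity reads $(n'/4+\alpha)\theta^*=-n'\phi'(\theta^*)$. Hence
$\theta^*>0$, and $\theta^*\to0$ as $\gamma\to\infty$. By \eqref{eq:newton},
\[
\theta^-=\theta^*-\frac{\phi'(\theta^*)+\theta^*/4}{\phi''(\theta^*)+1/4}\to1,
\qquad
|r|\to999\Big(\frac1{1+e}-\frac14\Big)>18.9 .
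\]
The right side of \eqref{eq:published} tends to $16/999<0.0161$. Thus the
inequality fails for large $\gamma$, even if its left side is read as the
averaged gradient $|r|/n'$.

\paragraph{Deletion from a Small Subgroup.}
Let $\lambda=\gamma=1$ and $n=n_a^2\to\infty$. The deleted sample and all of
$G_b$ have $x=1$, and the rest of $G_a$ has $x=0$. Then $v_D=1/n_a-1$ and
$v_{D'}=-1$, so
\[
\Delta=\phi'(\theta^*)+\theta^*-4(n_a-1)\theta^* .
\]
The parameter $\theta^*$ tends to the root $\theta_0>0$ of
$\phi'(\theta)+3\theta=0$, and $H/n\to H_0=3+\phi''(\theta_0)$. Hence
$n_as\to-4\theta_0/H_0$. By \eqref{eq:newton} and Taylor's theorem, for some
$\xi$ between $\theta^*$ and $\theta^-$,
\[
r=\tfrac12n_b\,\phi'''(\xi)\,s^2\to8\theta_0^2\,\phi'''(\theta_0)/H_0^2\ne0 .
\]
The right side of \eqref{eq:published} tends to $0$, so restoring $\gamma$
alone does not repair it. The bound of Theorem~\ref{thm:main}(i) tends to
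$32\theta_0^2$ and is tight here up to a constant factor.

\subsection{Results on Indistinguishability}

Return to \eqref{eq:example}, with any fixed $\gamma\ge0$, and let $\bb$ vary.
The step $s$ has the sign of $\theta^*$ and size $O(|\theta^*|)$, and
\[
r=n'\big[\phi'(\theta^*+s)-\phi'(\theta^*)-\phi''(\theta^*)s\big].
\]
Thus $r$ is a smooth function of $\bb$ with $r(0)<0$. Since $\phi''$ decays
exponentially, $r\to0$ as $\bb\to\pm\infty$. Fix any finite
$\epsilon'\ge\sup|r|$, so that the published hypothesis holds for every $\bb$,
and let $\sigma=k\epsilon'/\epsilon$.

Write $\Phi(\bb)=\bb-r(\bb)$. By the definition of $r$, we have
$\theta^-=A_{D'}(\Phi(\bb))$. Since $A_{D'}$ is a homeomorphism, it is enough
to distinguish $\Phi(\bb)$ from $\bb$.

\paragraph{Small $\epsilon$.}
The derivative $r'$ takes both signs, so $0<r'<1$ on some compact interval $J$
of positive length. The interval $T=\Phi(J)$ is then strictly shorter than $J$.
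Fix $\epsilon\in(0,1]$ with $e^\epsilon|T|<|J|$. As $k\to\infty$,
\[
\Pr(\Phi(\bb)\in T)-e^\epsilon\Pr(\bb\in T)
\ge\Pr(\bb\in J)-e^\epsilon\Pr(\bb\in T)
\sim\frac{|J|-e^\epsilon|T|}{\sqrt{2\pi}\,\sigma}.
\]
The last quantity has order $1/k$ and eventually exceeds $1.5e^{-k^2/2}$. So
\eqref{eq:short} cannot be dropped.

\paragraph{Large $\epsilon$.}
Fix $k=2$, so that $\delta<1$, and let $\epsilon\to\infty$. Then $\sigma\to0$,
and \eqref{eq:short} eventually holds. For $T=\{z:|z|\ge|r(0)|/2\}$,
\[
\Pr(\Phi(\bb)\in T)\to1,\qquad
e^\epsilon\Pr(\bb\in T)
\le\exp\Big(\epsilon-\frac{r(0)^2\epsilon^2}{32(\epsilon')^2}\Big)\to0 .
\]
So the restriction on $\epsilon$ cannot be dropped either.

For $\gamma=0$ these are examples of ordinary regularized logistic regression.
They therefore also contradict Theorem~3(ii) of \citet{guo} as stated, which is
the result imported by \citet{oesterling}.

\section{CONCLUSION}

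Written through one average vector, the pairwise fairness penalty adds only a
few lines to the analysis of Newton removal. The published guarantee needs
correction, but its message survives. For large datasets with groups of
comparable size, noise of order $1/n$ certifies the original algorithm. We have
not optimized the dependence of \eqref{eq:short} on $d$ and $k$.

\appendix
\section{APPENDIX}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

We use one fact. \emph{If a list of vectors has diameter at most $\omega$, then
deleting a fraction $f<1$ of it moves its mean by at most $f\omega$.} Indeed,
the old mean minus the new mean is $f$ times the difference between the means
of the deleted and the retained vectors.

The loss gradients have diameter at most $2g$, so their mean moves by at most
$2gm/n$. Two entries in the same row or column of the array $(z_{ij})$ differ
by zero or by a difference of two feature vectors, and hence by at most $2$. So
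the row means have diameter at most $2$, as do the column means over any set of
rows. Deleting rows and then columns gives $\|v_D-v_{D'}\|\le2\tau$. Both
vectors have norm at most $2$, so
$\|v_Dv_D^\top-v_{D'}v_{D'}^\top\|\le8\tau$.

Since $\nabla F_D(\theta^*)=-\bb$,
\[
\Delta=-\frac mn\,\bb
+n'\Big(\frac{\nabla F_D(\theta^*)}{n}-\frac{\nabla F_{D'}(\theta^*)}{n'}\Big).
\]
Inside the parentheses the ridge terms cancel, the losses contribute at most
$2gm/n$, and the penalty contributes at most $16\gamma\tau\|\theta^*\|$. Thus
$\|\Delta\|\le B$, and $H\succeq\lambda n'I$ gives $\|s\|\le B/(\lambda n')$.
Finally, by \eqref{eq:newton},
\[
\|r\|=\Big\|\int_0^1\big(\nabla^2F_{D'}(\theta^*+ts)-H\big)s\,dt\Big\|
\le\frac{n'\psi}{2}\|s\|^2\le\frac{\psi B^2}{2\lambda^2n'} .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The first lemma shows that the residual is nearly a constant shift of the
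noise. The second shows that Gaussian noise hides such a shift.

\begin{lemma}[The residual varies slowly]\label{lem:lip}
If $\psi\|s(\bb)\|/\lambda\le u\le1$ for all $\bb$ in a ball, then $r$ is
$3u$-Lipschitz on that ball.
\end{lemma}

\begin{proof}
Move $\bb$ at unit speed along a segment in the ball. The quantities
$\theta^*,H,s,r$ are Lipschitz in time, so it suffices to bound $\dot r$ almost
everywhere. From $\|\dot\theta^*\|\le1/(n\lambda)$ we get
$\|\dot H\|\le\psi/\lambda$, and so $\|\dot Hs\|\le u$. Differentiating
\eqref{eq:newton} gives $H\dot\theta^-=-\dot\bb-\dot Hs$. Therefore
$\|\dot\theta^-\|\le(1+u)/(\lambda n')$, and
\[
\|\dot r\|
=\big\|\big(\nabla^2F_{D'}(\theta^-)-H\big)\dot\theta^--\dot Hs\big\|
\le n'\psi\|s\|\,\frac{1+u}{\lambda n'}+u\le3u .\qedhere
\]
\end{proof}

Let $Z\sim N(0,I_d)$ have density $p$, and let $\mathcal B_\rho$ be the closed
ball of radius $\rho$ about $0$. We use the standard tail bounds
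\citep[see][]{blm}
\[
\Pr(Z_1>t)\le\tfrac12e^{-t^2/2},\qquad
\Pr(\|Z\|>\sqrt d+t)\le e^{-t^2/2}\qquad(t\ge0).
\]
We also use the change-of-variables formula
$\int_{\Psi(E)}p=\int_E(p\circ\Psi)\,|\det\nabla\Psi|$, valid for Borel $E$ and
injective Lipschitz $\Psi$ \citep[Section~3.3]{evans}.

\begin{lemma}[Gaussian noise hides a slowly varying shift]\label{lem:gauss}
Let $0<\epsilon\le1$, $k>0.9$, $K=\sqrt d+2k$, and $\eta=\epsilon/(20k^2K^2)$.
Let $h:\R^d\to\R^d$ be measurable and $\eta$-Lipschitz on $\mathcal B_{2K}$,
with $\|h(0)\|\le\epsilon/k$. Then $Z-h(Z)$ and $Z$ are
$(\epsilon,\delta)$-indistinguishable with $\delta=1.5e^{-k^2/2}$.
\end{lemma}

\begin{proof}
The hypotheses give $\epsilon/k\le K/2$ and $\eta<0.01$, so $\|h\|\le K$ on
$\mathcal B_{2K}$. For each $w\in\mathcal B_K$, the map $z\mapsto w+h(z)$ is
then a contraction of $\mathcal B_{2K}$ into itself. Its fixed point defines a
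right inverse $\Gamma:\mathcal B_K\to\mathcal B_{2K}$ of $\Phi(z)=z-h(z)$.

Let $\Psi$ be either $\Phi$ or $\Gamma$, on $\mathcal B_K$. In both cases
$\Psi$ is Lipschitz and multiplies distances by at least $1-\eta$. So, almost
everywhere,
\begin{equation}\label{eq:det}
|\det\nabla\Psi|\ge(1-\eta)^d\ge e^{-3\eta K^2/2}.
\end{equation}
In both cases we can also write $\Psi(w)=w+q+\zeta(w)$, where $q=\mp h(0)$ is
constant and $\|\zeta(w)\|\le2\eta K$. Define
\[
\mathcal G=\Big\{w\in\mathcal B_K:
\langle w,q\rangle\le\Big(k-\frac3{4k}\Big)\frac\epsilon k\Big\}.
\]
Since $k^2>0.81$, the tail bounds give
\[
\Pr(Z\notin\mathcal G)\le e^{-2k^2}+\tfrac12e^{-(k-3/(4k))^2/2}
\le\big(e^{-3k^2/2}+\tfrac12e^{3/4}\big)e^{-k^2/2}\le\delta .
\]
For $w\in\mathcal G$, using $\epsilon^2\le\epsilon$ and $\epsilon/k\le K/2$,
\begin{align*}
\log\frac{p(w)}{p(\Psi(w))}
&=\langle w,q\rangle+\langle w,\zeta(w)\rangle+\tfrac12\|q+\zeta(w)\|^2\\
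&\le\epsilon-\frac{3\epsilon}{4k^2}+2\eta K^2
+\frac12\Big(\frac\epsilon k+2\eta K\Big)^2\\
&\le\epsilon-\frac{\epsilon}{4k^2}+\frac72\eta K^2
=\epsilon-\frac32\eta K^2 .
\end{align*}
By this estimate and \eqref{eq:det}, changing variables on $E\cap\mathcal G$
shows that every Borel set $E$ satisfies
\[
\Pr(Z\in E)\le e^\epsilon\Pr\big(Z\in\Psi(E\cap\mathcal G)\big)+\delta .
\]
Now let $T$ be Borel. With $\Psi=\Phi$ and $E=\Phi^{-1}(T)$, the image on the
right lies in $T$. With $\Psi=\Gamma$ and $E=T$, it lies in $\Phi^{-1}(T)$.
These choices give the two required inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $k\le0.9$, then $\delta>1$ and there is nothing to prove. Otherwise put
$h(z)=r(\sigma z)/\sigma$, so that $\|h(0)\|\le\epsilon/k$. By \eqref{eq:short}
and Lemma~\ref{lem:lip} with $u=\eta/3$, the map $h$ is $\eta$-Lipschitz on
$\mathcal B_{2K}$. Lemma~\ref{lem:gauss}, rescaled by $\sigma$, shows that
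$\bb-r(\bb)$ and $\bb$ are $(\epsilon,\delta)$-indistinguishable. The identity
$\nabla F_{D'}(\theta^-)=-(\bb-r(\bb))$ says that
$\theta^-=A_{D'}(\bb-r(\bb))$. Applying $A_{D'}$ to both vectors completes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fair}}

Since $r=\nabla F_{D'}(\theta^-)-\nabla F_{D'}(\theta')$, strong convexity
gives $\|\theta^--\theta'\|\le\kappa$. As $\AEOD\le1\le c$, we may assume
$\kappa<\|\theta'\|$. The angle $\beta$ between the two parameters then
satisfies
\[
\beta\le\arcsin(\kappa/\|\theta'\|)\le\pi\kappa/(2\|\theta'\|).
\]
The predictions change from $0$ to $1$ on one wedge and from $1$ to $0$ on the
opposite wedge. By rotational symmetry, each wedge occupies a fraction
$\beta/(2\pi)$ of the unit ball, as in the hyperplane rounding argument of
\citet{gw}. Each rate $p_{j,y}$ therefore changes by at most $c\beta/(2\pi)$,
and AEOD changes by at most $c\beta/\pi\le c\kappa/\|\theta'\|$.
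\hfill$\square$

\end{document}
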